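\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\CI}{\operatorname{CI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\uY}{\underline{Y}}
\newcommand{\Afin}{A_{\mathrm{fin}}}

\title{\Large Using Outbreaks to Certify Exposure Mappings:\\ Two-Sided Inference and a Percolation Threshold\\ in Experiments with Contagion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a single network experiment, monotone treatment effects give a one-sided confidence bound on the outcome under full treatment. Two-sided intervals have required a prior bound on how far interference can travel. We show that no such bound is needed when interference is carried by infection along a known network, because the observed outbreaks certify where an exposure mapping is correct. The resulting intervals are valid in finite samples, for cascades of any strength and length. In the first part, we determine exactly what a Bernoulli experiment identifies in a stationary cascade model: valid intervals can shrink to a point if and only if the units that are infected with probability one do not percolate, and our interval converges to the identified set in either case. In the second part, we obtain a polynomial rate under Bernoulli randomization whenever the observed outbreak sizes have an exponential tail. On lattices, we give one design whose interval is always valid and attains the minimax length, up to logarithms, for every rate of spatial decay at once.
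\vskip.3cm
\noindent {\bf Keywords}: causal inference, interference, contagion, exposure mapping, partial identification, percolation, adaptive confidence intervals
\end{abstract}

\section{Introduction}

Many experiments on networks concern something that spreads, such as a parasite, a rumor, or the use of a product. Part of the population is treated, and the investigator wishes to know what would happen if everyone were. The usual approach is to choose an exposure mapping \citep{aronow2017}, and to regard each unit with a fully treated neighborhood as a sample from the fully treated world.

Contagion makes this hard to justify. An untreated unit can infect a treated one, which infects another, and no neighborhood is sure to contain the chain. \citet{choi2018} showed that if treatment never increases infection, then an exposure mapping still yields a valid upper confidence bound on infections under full treatment. That method gives no lower bound, so the analyst cannot tell whether the upper bound is nearly exact or very loose. The alternative is to assume that interference decays with distance at least at some known rate \citep{leung2022,faridani2026}. For an epidemic, this presupposes much of what one would like to learn.

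Here we show that the bound on decay can be read from the data. A cascade leaves a trail of infected units, so a connected outbreak containing no untreated unit cannot have been caused by withholding treatment. This observation gives two-sided intervals with no restriction on the strength or range of cascades. Our main result is that it also exhausts the information in the experiment. In a stationary cascade model, the interval converges to a set that every valid interval must contain with high probability, and the expected length of that set is a percolation probability. We then show that valid intervals can shrink quickly, and can adapt to an unknown rate of decay. The price is an assumption that \citet{choi2018} does not make: the observed network must include the routes of transmission.

Without restrictions on interference, global effects cannot be estimated consistently \citep{basse2018}, although weaker estimands can be \citep{choi2021,choi2024}. Monotonicity has been used for bounds by \citet{manski2013}, \citet{lazzati2015} and \citet{choi2017}, and for comparing biases by \citet{eckles2017}. Contagion is distinguished from other kinds of interference by \citet{ogburn2014}. Recent work gives minimax theory when the neighborhood model is correct \citep{kandiros2026} and sensitivity bounds when it is not \citep{schroder2026}. \citet{gao2026} prove that one exposure model cannot be informatively tested against a larger one, so some structure of the kind we impose is needed to check a mapping. The use of percolation to limit dependence is classical \citep{vandenberg1994}, and subcriticality is used as a hypothesis for network games by \citet{leung2020}. In contrast, our coverage statements do not assume subcriticality. We know of no earlier consistent two-sided interval for this estimand that remains valid under cascades of unrestricted range.

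Section \ref{sec:form} gives an example and the assumptions. Section \ref{sec:method} constructs the interval and establishes the percolation threshold. Section \ref{sec:rates} treats rates and design. All theorems are proved in the appendices.

\section{Motivating Example and Problem Formulation}\label{sec:form}

\subsection{Motivating Example}

In the deworming study of \citet{miguel2004}, treated pupils could be reinfected by pupils at other schools. Adapting an illustration of \citet{choi2018}, suppose that nine schools lie along a road, that infection passes only between adjacent schools, and that we observe the following.
\begin{center}
\begin{tabular}{l|ccccccccc}
School & 1&2&3&4&5&6&7&8&9\\ \hline
Treated & 1&1&1&1&1&1&1&0&1\\
Infected & 0&1&1&0&1&1&1&1&0
\end{tabular}
\end{center}
To a nearest-neighbor exposure mapping, schools 2, 3, 5 and 6 look alike, since each is infected and has a fully treated neighborhood. However, schools 5 and 6 are joined to the untreated school 8 by a chain of infections, and treating school 8 might have spared them. Schools 2 and 3 are separated from school 8 by the uninfected school 4. They would therefore have been infected under full treatment as well.

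The mapping is thus known to be right for schools 2 and 3, and is in doubt for schools 5 and 6. Counting the doubtful cases as infected gives an upper bound, and counting them as uninfected gives a lower bound.

\subsection{Problem Formulation}

Let $G$ be a known undirected graph on a set $V$ of $N$ units. Let $B_r(i)$ be the set of units within graph distance $r$ of $i$, and let $\beta_r=\max_i|B_r(i)|$. Let $X_i\in\{0,1\}$ indicate treatment. The \emph{Bernoulli design} draws the $X_i$ independently with $\PP(X_i=1)=\rho\in(0,1)$.

We index potential outcomes by the set of \emph{untreated} units. Let $f_i(T)\in[0,1]$ be the level of infection at $i$ when the untreated set is $T$. With $U=\{j:X_j=0\}$, the observed outcomes, the outcomes under full treatment, and the estimand are
\[
Y_i=f_i(U),\qquad \theta_i=f_i(\emptyset),\qquad \bar\theta=\frac1N\sum_{i}\theta_i .
\]
Let $C_i(T)$, the \emph{outbreak} at $i$, be the connected component of $i$ in the subgraph induced by $\{j:f_j(T)>0\}$. It is empty if $f_i(T)=0$. The outbreaks $C_i(U)$ are observed.

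\begin{assumption}\label{as:mono}
If $T\subseteq T'$, then $f_i(T)\le f_i(T')$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:cont}
For all $i$ and $T$, $\;f_i(T)=f_i(T\cap C_i(T))$.
\end{assumption}

Assumption \ref{as:mono} says that treatment never increases infection. Assumption \ref{as:cont} says that treating units outside an outbreak does nothing to the outbreak. Neither limits the size of an effect or the distance over which it acts, and one unit's treatment may change every outcome in the network. Let $\mathcal F$ denote the class of all $f$ satisfying both assumptions.

An interval $I$, computed from $(X,Y)$ and any auxiliary randomization, is \emph{valid} over a class if $\PP(\bar\theta\in I)\ge1-\alpha$ for every $f$ in the class. We write $|I|$ for its length. Under Assumption \ref{as:mono} alone no useful lower bound is valid, since resetting $f(\emptyset)$ to zero changes the data only when everyone is treated.

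\paragraph{Cascade models} Give each unit a rule $g_i(x_i,y)\in\{0,1\}$ that depends on its own treatment $x_i$ and on the infection states $y_j\in\{0,1\}$ of its neighbors. The rule is nonincreasing in $x_i$, nondecreasing in $y$, and otherwise arbitrary. Start from $y=0$, iterate $y\leftarrow g(x,y)$, and let $f(T)$ be the limit. This is a fixed point, and it is the least $y$ with $g(x,y)\le y$. We call such an $f$ a \emph{cascade model}; the threshold models of \citet{kempe2003} are examples.

Every cascade model lies in $\mathcal F$. Assumption \ref{as:mono} holds at each step of the iteration. For Assumption \ref{as:cont}, the units bordering $C=C_i(T)$ are never infected under $T$, and hence never under $T\cap C$. The two assignments agree on $C$, so by induction the two iterations agree on $C$.

Our coverage results will hold over all of $\mathcal F$. Our impossibility results will apply even to intervals that are valid only over cascade models.

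\paragraph{Independent cascades} As a running example, attach independent uniform variables $\omega_i$ and $\omega_{ij}$ to the units and edges. A unit $i$ with treatment $x$ becomes infected if $\omega_i<\sigma_x$, or if it has an infected neighbor $j$ with $\omega_{ij}<\tau_x$. We require $\sigma_1\le\sigma_0$, $\sigma_0>0$ and $\tau_1\le\tau_0$.

\section{Methodology}\label{sec:method}

We proceed in four steps.
\begin{enumerate}
\item Section \ref{sec:ci} places each $\theta_i$ between two observed quantities and builds an interval from them.
\item Section \ref{sec:sharp} shows that this interval converges to the identified set.
\item Section \ref{sec:finite} gives corresponding bounds on arbitrary finite networks.
\item Section \ref{sec:disc} considers missing edges and other estimands.
\end{enumerate}

\subsection{A Two-Sided Confidence Interval}\label{sec:ci}

Define the \emph{certified outcome}
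\[
\uY_i=Y_i\cdot 1\{C_i(U)\cap U=\emptyset\},
\]
which discards an infection if its outbreak contains an untreated unit. By Assumptions \ref{as:mono} and \ref{as:cont}, for every assignment,
\begin{equation}\label{eq:sandwich}
\uY_i\le\theta_i\le Y_i .
\end{equation}

Let $Z_1,\ldots,Z_N$ be exposure indicators determined by the randomization, with $p_i=\PP(Z_i=1)\ge p>0$. We suppose that they are functions of independent random variables, each of which enters at most $D$ of them. Under the Bernoulli design we will use
\begin{equation}\label{eq:ball}
Z_i=\prod_{j\in B_r(i)}X_j,\qquad p=\rho^{\beta_r},\qquad D=\beta_r .
\end{equation}
Let $v=D\log(2/\alpha)/(Np)$ and $t=\sqrt{2v}+v$, and let
\begin{equation}\label{eq:ci}
\CI=\left[\frac1N\sum_i\frac{Z_i\uY_i}{p_i}-t,\ \ \frac1N\sum_i\frac{Z_iY_i}{p_i}+t\right],
\end{equation}
with both endpoints clipped to $[0,1]$. Its length is governed by
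\begin{equation}\label{eq:pi}
\pi_r=\frac1N\,\#\bigl\{i:\ C_i(V\setminus B_r(i))\not\subseteq B_r(i)\bigr\},
\end{equation}
the fraction of units whose outbreak reaches beyond distance $r$ when only the ball of radius $r$ is treated. By Assumption \ref{as:mono}, $\pi_r$ is nonincreasing in $r$. The analyst does not need to know it.

\begin{theorem}\label{th:valid}
The interval \eqref{eq:ci} is valid over $\mathcal F$, for every graph and every $N$. If $Z_i=1$ implies that all of $B_r(i)$ is treated, then $\E|\CI|\le\pi_r+2t$.
\end{theorem}

The upper endpoint is a finite-sample version of the bound of \citet{choi2018}. The lower endpoint is new.

\subsection{Sharpness and the Percolation Threshold}\label{sec:sharp}

To describe the limit of what can be learned, let $G$ be an infinite, connected, vertex-transitive graph of finite degree, such as a lattice or a regular tree. Let $f$ be a cascade model whose rules are random, independent of $X$, and \emph{stationary}: their joint law is invariant under a transitive group of automorphisms. No independence or mixing across units is assumed. The Bernoulli design is applied to the whole graph. The averages in $\bar\theta$ and \eqref{eq:ci} are taken over any fixed set $V_N$ of $N$ units, and we write $\mu_N(S)=|S\cap V_N|/N$. Competing intervals may use the data on the whole graph.

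Let
\[
A=\{i:\ \PP(Y_i=1\mid f)=1\}
\]
be the set of units that are infected under almost every assignment. Let $\Afin$ and $A_\infty$ be the unions of its finite and its infinite connected components. Define
\[
\Theta_N=[\mu_N(\Afin),\ \mu_N(A)],\qquad \vartheta=\PP(o\in A_\infty),
\]
where $o$ is any unit. Thus $\vartheta$ is the percolation probability of $A$, and $\E|\Theta_N|=\vartheta$. The next theorem shows that $\Theta_N$ is the identified set.

\begin{theorem}\label{th:sharp}
In this setting $\bar\theta\in\Theta_N$, and the following hold.
\begin{enumerate}
\item For every $N$, every interval $I$ that is valid over cascade models satisfies
\[
\PP(\Theta_N\subseteq I\mid f)\ge1-2\alpha .
\]
\item Let $\CI$ use the exposures \eqref{eq:ball}, with $r\to\infty$ and $\beta_r\rho^{-\beta_r}=o(N)$. Then the expected distance between each endpoint of $\CI$ and the corresponding endpoint of $\Theta_N$ tends to zero.
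\end{enumerate}
Hence $\E|\CI|\to\vartheta$, while $\E|I|\ge(1-2\alpha)\vartheta$ for every valid $I$. For $\alpha<1/2$, valid intervals of vanishing expected length exist if and only if $\vartheta=0$.
\end{theorem}

The criterion concerns $A$, and not the observed infections. The experiment may produce a giant outbreak and still determine $\bar\theta$. For independent cascades the criterion is explicit.

\begin{corollary}\label{cor:ic}
Consider the independent cascade, with $\alpha<1/2$ and any $\rho$, $\sigma_0$ and $\tau_0$.
\begin{enumerate}
\item If $\sigma_1>0$, then $\vartheta$ is the probability that $o$ lies in an infinite outbreak under full treatment.
\item If $\sigma_1=0$, then $\vartheta$ is the bond percolation probability of $G$ at parameter $\tau_1$. Valid intervals can then shrink to a point if and only if $\tau_1\le1/2$ on $\mathbb Z^2$, and if and only if $(\Delta-1)\tau_1\le1$ on the regular tree of degree $\Delta\ge3$.
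\end{enumerate}
\end{corollary}

In the second case, full treatment eliminates the disease. On a tree, the experiment can demonstrate this exactly when the reproduction number among the treated is at most one.

\subsection{Finite Networks}\label{sec:finite}

We now return to finite graphs, with no symmetry. Let $\Pi_k=N^{-1}\#\{i:|C_i(\emptyset)|\ge k\}$ be the fraction of units in outbreaks of size at least $k$ under full treatment.

\begin{theorem}\label{th:finite}
Let $G$ be any finite graph, and let $k\ge1$.
\begin{enumerate}
\item Under the Bernoulli design, let $I$ be valid over cascade models. Then for every cascade model,
\[
\PP(|I|\ge\Pi_k)\ge1-2\alpha-N\rho^k .
\]
\item For the independent cascade and $r\ge k$, $\;\E\pi_r\le\E\Pi_k+\beta_k(1-\sigma_1)^{r-k}$.
\end{enumerate}
\end{theorem}

For independent cascades with $\sigma_1>0$ on graphs of bounded degree, choosing $r$ as in Theorem \ref{th:sharp} therefore gives $\E|\CI|\le\E\Pi_k+o(1)$ for every fixed $k$. Every valid interval has expected length at least $(1-2\alpha-o(1))\E\Pi_k$ for $k=\lceil2\log N/\log(1/\rho)\rceil$. These bounds agree up to the factor $1-2\alpha$ whenever outbreaks of intermediate size hold a vanishing share of the units.

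\subsection{Discussion}\label{sec:disc}

\paragraph{Missing edges} Including too many edges in $G$ does not affect validity. Suppose instead that Assumption \ref{as:cont} holds only after adding unknown edges, whose endpoints form a set $H$ of at most $m$ units. Use the exposures \eqref{eq:ball}, and replace $\uY_i$ by $Y_i1\{C_i(U)\subseteq B_r(i)\}$. When $Z_i=1$, this is at most $\max(\theta_i,1\{B_r(i)\cap H\neq\emptyset\})$, a fixed quantity whose average is at most $\bar\theta+m\beta_r/N$. The proof of Theorem \ref{th:valid} then shows that subtracting $m\beta_r/N$ from the lower endpoint restores validity. The upper endpoint never uses Assumption \ref{as:cont}.

\paragraph{Treatments that encourage spread} If treatment promotes adoption of a behavior, exchange the roles of treatment and control. Then $\theta$ is adoption with no campaign, and \eqref{eq:ci} gives a two-sided interval for the total effect of the campaign, $N^{-1}\sum_i(Y_i-\theta_i)$, including all spillovers.

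\paragraph{Outcomes under full control} Let $\xi=f(V)\ge Y$. In a cascade model, suppose that a connected component $K$ of the \emph{uninfected} units is entirely untreated. Then $y=1_{V\setminus K}$ satisfies $g(0,y)\le y$, so $\xi=0$ on $K$. This gives an analog of \eqref{eq:sandwich}, and hence valid intervals for $\bar\xi$ and for the global effect $\bar\xi-\bar\theta$. For a rare disease the uninfected units will percolate, and the upper bound on $\bar\xi$ will be weak.

\section{How fast can valid intervals shrink?}\label{sec:rates}

A confidence interval usually cannot adapt to unknown regularity: if it must cover over a large class, it stays long on the easy subclasses \citep{low1997}. In this section we show that outbreak sizes remove this obstacle. Every interval constructed below is valid over all of $\mathcal F$.

\subsection{Bernoulli Randomization}

Under the Bernoulli design, only balls of $O(\log N)$ units are likely ever to be fully treated, so \eqref{eq:ci} can converge slowly. We can do better with signed weights. Let the degrees be at most $\Delta\ge2$. Let $\mathcal S_i(k)$ consist of all subsets of connected sets that contain $i$ and have at most $k$ units. Given $q_0,q_1,\ldots\in[0,1]$, let
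\begin{equation}\label{eq:est}
\hat\theta=\frac1N\sum_iW_iY_i,\qquad W_i=\sum_{S\in\mathcal S_i(k)}q_{|S|}\prod_{j\in S}\Bigl(\frac{X_j}{\rho}-1\Bigr).
\end{equation}
Undamped weights of this form are used by \citet{cortez2023}, who assume that outcomes are polynomials of known low degree on known neighborhoods. We make no such assumption, and instead bound the bias by the observed quantity
\[
\hat M_\lambda=\frac1N\sum_i\exp\bigl(\lambda|C_i(U)|\bigr).
\]

\begin{theorem}\label{th:poly}
Under the Bernoulli design, the following hold for every graph with degrees at most $\Delta$ and every $f\in\mathcal F$.
\begin{enumerate}
\item Fix $k\ge1$ and let all $q_j=1$. If no observed outbreak has more than $k$ units, report
\[
\hat\theta\pm\bigl(6\Delta^{5/2}/\rho\bigr)^k\sqrt{2\log(2/\alpha)/N},
\]
and otherwise report $[0,1]$. This interval covers $\bar\theta$ with probability at least $1-\alpha$.
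\item For every $\lambda>0$ there are explicit constants $\nu,c>0$ depending only on $(\lambda,\Delta,\rho)$, and a choice of $k$ and $(q_j)$ depending only on $(\lambda,\Delta,\rho,N)$, such that with probability at least $1-\alpha$,
\[
|\hat\theta-\bar\theta|\le cN^{-\nu}\Bigl(\hat M_\lambda+\sqrt{\log(2/\alpha)}\Bigr).
\]
\end{enumerate}
\end{theorem}

By part 2, an exponential tail of any rate $\lambda$ gives an interval of polynomially small length. If $\hat M_\lambda$ is bounded, the largest outbreak has at most $\lambda^{-1}\log N+O(1)$ units, so part 1 gives an exponent that tends to $1/2$ as $\lambda$ grows.

\subsection{Ring Designs}

Now suppose that the experimenter may choose the design, subject to $\PP(X_i=1)\le1/2$ for all $i$. The \emph{ring design} of radius $r$ draws independent $Z_i\sim\operatorname{Bernoulli}(1/(2\beta_r))$ and treats the union of the balls $B_r(i)$ with $Z_i=1$. It resembles the ego-cluster design of \citet{saint2019}. Theorem \ref{th:valid} applies with $D=1$. By monotonicity, extra treatment can only help certification, so ring designs of many radii can be superimposed in one experiment.

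Let $G$ be the grid $\{1,\ldots,n\}^d$, with $d\ge2$ and $N=n^d$. For a nonincreasing function $\phi$ with values in $[0,1]$, let $\mathcal C(\phi)$ be the class of cascade models with $\pi_r\le\phi(r)$ for all $r\ge1$, and let
\[
\ell_N(\phi)=\min_{1\le r\le n}\Bigl\{\phi(r)+\sqrt{r^d/N}\Bigr\}.
\]

\begin{theorem}\label{th:ring}
Let $\alpha\le0.1$. There are constants $c_1,c_2,N_0>0$, depending only on $d$ and $\alpha$, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item For each $r\ge1$, the ring design gives an interval that is valid over $\mathcal F$, with $\E|\CI|\le\pi_r+c_1\sqrt{r^d/N}$.
\item There is one design with $\PP(X_i=1)\le1/2$, and one interval $I$ valid over $\mathcal F$, such that for every $f\in\mathcal F$,
\[
\E|I|\le c_1\min_{1\le r\le n}\left\{\pi_r+\sqrt{\frac{r^d\log N\log\log N}{N}}\right\}.
\]
\item For every $\phi$, every design with $\PP(X_i=1)\le1/2$, and every interval $I$ valid over $\mathcal C(\phi)$,
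\[
\sup_{f\in\mathcal C(\phi)}\E|I|\ge c_2\,\ell_N(\phi).
\]
\end{enumerate}
\end{theorem}

By parts 1 and 3, a guess at $\phi$ can serve purely as side information. The interval has minimax length up to a constant if the guess is right, and still covers if it is wrong. By part 2, the guess can be dropped at a logarithmic cost.

For $\phi(r)=r^{-\gamma}$ we have $\ell_N(\phi)\asymp N^{-\gamma/(2\gamma+d)}$. This is the rate that \citet{faridani2026}, extending \citet{leung2022}, show to be optimal among linear estimators when spillovers are assumed to decay as $r^{-\gamma}$. Their assumption bounds the spillovers themselves, whereas $\pi_r$ also counts long outbreaks that treatment does not affect. Theorem \ref{th:finite} shows that such outbreaks do obstruct inference once no bound is assumed.

\subsection{Discussion}

\paragraph{The exponential tail is necessary} Let $\psi(k)\in(0,1]$ be nonincreasing with $\log\psi(k)=o(k)$, and let $k=\lceil2\log N/\log(1/\rho)\rceil$. On a cycle, let $\lfloor N\psi(k)/(k+1)\rfloor$ separated arcs of $k$ units be always infected, and let all other units be never infected. For every $l$, the fraction of units in observed outbreaks of size at least $l$ is at most $\psi(l)$. Yet by Theorem \ref{th:finite}, under the Bernoulli design every valid interval has length at least $N^{-o(1)}$, with probability at least $1-2\alpha-1/N$.

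\paragraph{Exposure mappings cannot attain a polynomial rate} Consider the independent cascade on the grid with $\sigma_1=0$ and $\tau_1>0$, so that $\theta=0$. Under the Bernoulli design, let $Z_i$ be any binary function of $X$ with $\PP(Z_i=1)\ge1/N$. Take $r=O((\log N)^{1/d})$ with $\rho^{|B_r(i)|}\le1/(2N)$. Given $Z_i=1$, the ball $B_r(i)$ contains an untreated unit with probability at least $1/2$. Hence $\E[Y_i\mid Z_i=1]\ge\sigma_0\tau_1^r/2=N^{-o(1)}$, and all of this is bias.

Theorem \ref{th:poly} gives a polynomial rate in the same model when $\sigma_0$ and $\tau_0$ are small. Indeed, an infected unit $j$ has $\omega_j<\sigma_0$ or an incident edge with $\omega<\tau_0$, and these events are independent over pairwise nonadjacent units. Counting connected sets as in Appendix \ref{app:poly} gives $\PP(|C_i(U)|\ge k)\le\Delta^{2k}(\sigma_0+\Delta\tau_0)^{k/(\Delta+1)}$.

\paragraph{Limitations} The exponent $\nu$ in Theorem \ref{th:poly} is very small when $\lambda$ is small, and we do not know its best value. We have not shown that the logarithmic factor in Theorem \ref{th:ring} is necessary. Finally, certification relies on units that are entirely free of infection, so the method suits individuals or households better than large aggregates in which a disease is always present.

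\begin{thebibliography}{99}

\bibitem[Aronow and Samii(2017)]{aronow2017} Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics}, 11.

\bibitem[Barvinok(2016)]{barvinok2016} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.

\bibitem[Basse and Airoldi(2018)]{basse2018} Basse, G. W. and Airoldi, E. M. (2018). Limitations of design-based causal inference and A/B testing under arbitrary and network interference. \emph{Sociological Methodology}, 48.

\bibitem[Choi(2017)]{choi2017} Choi, D. (2017). Estimation of monotone treatment effects in network experiments. \emph{Journal of the American Statistical Association}, 112.

\bibitem[Choi(2018)]{choi2018} Choi, D. (2018). Using exposure mappings as side information in experiments with interference. arXiv:1806.11219.

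\bibitem[Choi(2021)]{choi2021} Choi, D. (2021). New estimands for experiments with strong interference. arXiv:2107.00248.

\bibitem[Choi(2024)]{choi2024} Choi, D. (2024). Agnostic characterization of interference in randomized experiments. arXiv:2410.13142.

\bibitem[Cortez-Rodriguez et al.(2023)]{cortez2023} Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference}, 11.

\bibitem[Eckles et al.(2017)]{eckles2017} Eckles, D., Karrer, B., and Ugander, J. (2017). Design and analysis of experiments in networks: reducing bias from interference. \emph{Journal of Causal Inference}, 5.

\bibitem[Faridani and Niehaus(2026)]{faridani2026} Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181, version of January 2026.

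\bibitem[Finner(1992)]{finner1992} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20.

\bibitem[Gao et al.(2026)]{gao2026} Gao, C., Harshaw, C., S\"avje, F., and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

\bibitem[Gavinsky et al.(2015)]{gavinsky2015} Gavinsky, D., Lovett, S., Saks, M., and Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. \emph{Random Structures and Algorithms}, 47.

\bibitem[Grimmett(1999)]{grimmett1999} Grimmett, G. (1999). \emph{Percolation}, 2nd edition. Springer.

\bibitem[Kandiros et al.(2026)]{kandiros2026} Kandiros, V., Harshaw, C., and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

\bibitem[Kempe et al.(2003)]{kempe2003} Kempe, D., Kleinberg, J., and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. \emph{Proceedings of KDD}.

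\bibitem[Lazzati(2015)]{lazzati2015} Lazzati, N. (2015). Treatment response with social interactions: partial identification via monotone comparative statics. \emph{Quantitative Economics}, 6.

\bibitem[Leung(2020)]{leung2020} Leung, M. P. (2020). Equilibrium computation in discrete network games. \emph{Quantitative Economics}, 11.

\bibitem[Leung(2022)]{leung2022} Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. \emph{Annals of Statistics}, 50.

\bibitem[Low(1997)]{low1997} Low, M. G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics}, 25.

\bibitem[Manski(2013)]{manski2013} Manski, C. F. (2013). Identification of treatment response with social interactions. \emph{Econometrics Journal}, 16.

\bibitem[Miguel and Kremer(2004)]{miguel2004} Miguel, E. and Kremer, M. (2004). Worms: identifying impacts on education and health in the presence of treatment externalities. \emph{Econometrica}, 72.

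\bibitem[Ogburn and VanderWeele(2014)]{ogburn2014} Ogburn, E. L. and VanderWeele, T. J. (2014). Causal diagrams for interference. \emph{Statistical Science}, 29.

\bibitem[Patel and Regts(2017)]{patel2017} Patel, V. and Regts, G. (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM Journal on Computing}, 46.

\bibitem[Saint-Jacques et al.(2019)]{saint2019} Saint-Jacques, G., Varshney, M., Simpson, J., and Xu, Y. (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

\bibitem[Schr\"oder et al.(2026)]{schroder2026} Schr\"oder, M., Oprescu, M., Feuerriegel, S., and Kallus, N. (2026). Causal inference on networks under misspecified exposure mappings: a partial identification framework. arXiv:2602.03459.

\bibitem[van den Berg and Maes(1994)]{vandenberg1994} van den Berg, J. and Maes, C. (1994). Disagreement percolation in the study of Markov fields. \emph{Annals of Probability}, 22.

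\end{thebibliography}

\appendix
\section*{Supplemental Materials}

\section{Proof of Theorem \ref{th:valid}}

We use the following known bound; compare \citet{gavinsky2015}.

\begin{lemma}\label{le:conc}
Let $e_1,\ldots,e_N$ be functions of independent random variables, each of which enters at most $D$ of them. Suppose that $\E e_i=0$, $|e_i|\le H$ and $\E e_i^2\le s^2$. Then for $t>0$,
\[
\PP\Bigl(\frac1N\sum_ie_i\ge t\Bigr)\le\exp\left(-\frac{Nt^2}{2D\min(H^2,\ s^2+Ht/3)}\right).
\]
\end{lemma}

\begin{proof}
The inequality of \citet{finner1992} states that $\E\prod_ih_i^{1/D}\le\prod_i(\E h_i)^{1/D}$ for nonnegative functions $h_i$ with this dependence structure. Taking $h_i=\exp(ue_i)$ with $u>0$ bounds the probability by $\{\exp(-uNt)\prod_i\E\exp(ue_i)\}^{1/D}$. The expression in braces is the Chernoff bound for independent summands, to which the estimates of Hoeffding and Bernstein apply.
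\end{proof}

\begin{proof}[Proof of Theorem \ref{th:valid}]
Apply Lemma \ref{le:conc} to $\pm\theta_i(Z_i/p_i-1)$, with $H=s^2=1/p$. Since $t^2\ge2v(1+t/3)$, with probability at least $1-\alpha$ we have
\[
\Bigl|\frac1N\sum_i\frac{Z_i\theta_i}{p_i}-\bar\theta\Bigr|\le t .
\]
On this event, \eqref{eq:sandwich} gives $\bar\theta\in\CI$.

The expected length is at most $2t+N^{-1}\sum_i\E[Y_i-\uY_i\mid Z_i=1]$. If $B_r(i)$ is treated, then $C_i(U)\subseteq C_i(V\setminus B_r(i))$ by Assumption \ref{as:mono}. Unless $i$ is counted in \eqref{eq:pi}, this set lies in $B_r(i)$, and so $\uY_i=Y_i$. Each remaining unit contributes at most one to the sum.
\end{proof}

\section{Proof of Theorems \ref{th:sharp} and \ref{th:finite} and Corollary \ref{cor:ic}}

The proofs use two lemmas, which are established in Appendix \ref{app:lemmas}. The first changes the cause of an outbreak without changing the data. It is a local version of the familiar example in which any one unit can affect everyone; see \citet[Remark 2]{faridani2026}.

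\begin{lemma}\label{le:surgery}
Let $f$ be a cascade model, and let $\mathcal K$ be a family of disjoint connected sets with union $K^*$. Define cascade models $f^+$ and $f^-$ by changing the rules on each $K\in\mathcal K$. In $f^+$, a unit of $K$ is always infected. In $f^-$, it is infected if and only if it is untreated or has an infected neighbor in $K$. Then:
\begin{enumerate}
\item $f\le f^+$ and $f^-\le f^+$, and $f^-(\emptyset)=0$ on $K^*$;
\item if $f(T)=1$ on $K^*$, then $f^+(T)=f(T)$;
\item if $T$ meets every $K\in\mathcal K$, then $f^-(T)=f^+(T)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:limit}
In the setting of Section \ref{sec:sharp}, fix $f$ and let $U_r=U\setminus B_r(o)$. The following hold almost surely.
\begin{enumerate}
\item For each $j$, $\;f_j(U_r)=1_A(j)$ for all large $r$.
\item For each $i\in\Afin$, the set $C_i(U_r)$ is nonempty and disjoint from $U_r$ for all large $r$.
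\item $\uY\le1_{\Afin}\le\theta\le1_A\le Y$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Part 3 of Lemma \ref{le:limit} gives $\bar\theta\in\Theta_N$. We take the two claims in turn.
\begin{enumerate}
\item Fix $f$, and apply Lemma \ref{le:surgery} to the infinite components of $A$. Almost surely, $f(U)=1$ on $A$ and $U$ meets each of these countably many components. Hence
\[
f^+(U)=f^-(U)=f(U)\qquad\text{almost surely.}
\]
If $j\notin A$, then $f_j^\pm(U)=0$ with positive probability, so $f_j^\pm(\emptyset)=0$ by monotonicity. Since $f^-(\emptyset)$ also vanishes on $A_\infty$, we have $f^-(\emptyset)\le1_{\Afin}$. Since $f^+(\emptyset)\ge\theta\ge1_{\Afin}$ and $f^+(\emptyset)=1$ on $A_\infty$, we have $f^+(\emptyset)=1_A$.

The estimand is thus at most $\mu_N(\Afin)$ under $f^-$, and equals $\mu_N(A)$ under $f^+$. The three models produce the same data, so $I$ contains each of these two values with probability at least $1-\alpha$. When it contains both, it contains $\Theta_N$.

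\item Here every $p_i$ equals $p=\rho^{\beta_r}$, and $D/(Np)\to0$, so $t\to0$. Conditioning on $Z_o=1$ has the same effect as replacing $U$ by $U_r$. By stationarity, Lemma \ref{le:limit} and bounded convergence,
\begin{align*}
\E\Bigl|\frac1N\sum_{i\in V_N}\frac{Z_i}{p}\bigl(Y_i-1_A(i)\bigr)\Bigr|&=\E\bigl[f_o(U_r)-1_A(o)\bigr]\to0,\\
\E\Bigl|\frac1N\sum_{i\in V_N}\frac{Z_i}{p}\bigl(1_{\Afin}(i)-\uY_i\bigr)\Bigr|&=\PP\bigl(o\in\Afin,\ C_o(U_r)\cap U_r\ne\emptyset\bigr)\to0 .
\end{align*}
The equalities use the fact that all summands are almost surely nonnegative. For $S=A$ or $S=\Afin$, the set $S$ is determined by $f$. Integrating the tail bound of Lemma \ref{le:conc} conditionally on $f$ gives
\[
\E\Bigl|\frac1N\sum_{i\in V_N}\frac{Z_i}{p}1_S(i)-\mu_N(S)\Bigr|=O\Bigl(\sqrt{D/(Np)}\Bigr)\to0 .
\]
The claim follows from the triangle inequality, since clipping to $[0,1]$ can only reduce the distances.\qedhere
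\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ic}]
Call an edge \emph{open} if $\omega_{ij}<\tau_1$, and call a unit a \emph{seed} if $\omega_i<\sigma_1$. Infection crosses open edges under every assignment. An open cluster that has no seed and is entirely treated stays uninfected, because none of its units can be the first to be infected. Hence $\theta_i=1$ exactly when the open cluster of $i$ contains a seed, and a finite open cluster with no seed is disjoint from $A$.

Almost surely, each infinite open cluster contains an untreated unit with $\omega_i<\sigma_0$, and so is infected. Therefore $A$ is almost surely the union of $\{i:\theta_i=1\}$ and the infinite open clusters. If $\sigma_1>0$, each infinite open cluster contains a seed, which gives part 1. If $\sigma_1=0$, there are no seeds, which gives the formula in part 2. The bond percolation probability vanishes exactly for $\tau_1\le1/2$ on $\mathbb Z^2$, and exactly for $\tau_1\le1/(\Delta-1)$ on the tree \citep[Chapters 10 and 11]{grimmett1999}.
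\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
For part 1, apply Lemma \ref{le:surgery} to the outbreaks of $\theta$ with at least $k$ units. Then $f^+=f$, so $f^-(\emptyset)\le\theta$, and the estimand under $f^-$ is at most $\bar\theta-\Pi_k$. The two models give the same data unless one of these outbreaks is entirely treated, which has probability at most $N\rho^k$. So under $f$, the interval contains both estimands with probability at least $1-2\alpha-N\rho^k$.

For part 2, suppose that $|C_i(\emptyset)|<k$. Consider the units bordering $C_i(\emptyset)$, or $i$ itself if $\theta_i=0$. They lie in $B_k(i)$, and their open clusters have no seed. If each of these clusters has at most $r-k$ units, then they lie in $B_r(i)$ and stay uninfected when that ball is treated. In that case $i$ is not counted in \eqref{eq:pi}. Seeds are independent of edges, so the probability that some unit of $B_k(i)$ has a seedless open cluster of more than $r-k$ units is at most $\beta_k(1-\sigma_1)^{r-k}$. Averaging over $i$ gives the bound.
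\end{proof}

\subsection{Proof of Lemmas \ref{le:surgery} and \ref{le:limit}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{le:surgery}]
Let $g^\pm$ be the new rules. Part 1 holds because $g\le g^+$ and $g^-\le g^+$, and because under $g^-$ no unit of a fully treated $K$ can be the first in $K$ to be infected. In part 2, $f(T)$ is a fixed point of $g^+$, so $f^+(T)\le f(T)$. In part 3, connectedness gives $f^-(T)=1$ on $K^*$. Thus $f^-(T)$ is a fixed point of $g^+$, so $f^+(T)\le f^-(T)$. The reverse inequalities are in part 1.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:limit}]
The sequence $f_j(U_r)$ is binary and nonincreasing in $r$. Its limit is unchanged if finitely many treatments are changed, so it is almost surely constant by Kolmogorov's zero--one law. If $j\notin A$, the constant is zero, because the limit is at most $Y_j$. If $j\in A$, then $f_j(U_r)=1$ almost surely for each $r$, because the law of $U_r$ is that of $U$ conditioned on an event of positive probability. This proves part 1.

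Let $i$ lie in a finite component $K$ of $A$. By part 1, for large $r$ the vector $f(U_r)$ equals one on $K$ and zero on the finitely many units bordering $K$. Also $K\subseteq B_r(o)$ for large $r$. Then $C_i(U_r)=K$ is disjoint from $U_r$, which proves part 2.

Part 2 and Assumption \ref{as:cont} give $1_{\Afin}\le\theta$. Monotonicity gives $\theta\le1_A$, and $1_A\le Y$ holds almost surely by definition. Finally, suppose that $\uY_i=1$. By \eqref{eq:sandwich}, $\theta=1$ on $C_i(U)$, so $C_i(U)\subseteq A$. Since $1_A\le Y$, the set $C_i(U)$ is a component of $A$. It is disjoint from $U$, whereas almost surely every infinite component of $A$ meets $U$. Hence $i\in\Afin$.
\end{proof}

\section{Proof of Theorem \ref{th:poly}}\label{app:poly}

The estimator extrapolates a polynomial whose degree is at most the size of an observed outbreak. The change of variable in the next lemma follows the interpolation method of \citet{barvinok2016}, and the restriction to connected sets is in the spirit of \citet{patel2017}.

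\begin{lemma}\label{le:extrap}
Let $a\in(0,1]$ and $R=(1-e^{-1-1/a})/(1-e^{-1/a})>1$. For each $m\ge1$ there are $q_j\in[0,1]$, with $q_j=0$ for $j>m$, that have the following property. If a polynomial $F(z)=\sum_jb_jz^j$ satisfies $|F(z)|\le(|z|+|1-z|)^n$ for some $n\ge0$ and all complex $z$, then
\[
\Bigl|F(1)-\sum_jq_jb_j\Bigr|\le\frac{e^{4an}R^{-m}}{R-1}.
\]
\end{lemma}

\begin{proof}
Let $\varphi(w)=-a\log\bigl(1-(1-e^{-1/a})w\bigr)$. It has nonnegative Taylor coefficients, with $\varphi(0)=0$ and $\varphi(1)=1$. Let $q_j$ be the sum of the coefficients of $w^0,\ldots,w^m$ in $\varphi(w)^j$. Then $q_j\in[0,1]$, and $q_j=0$ for $j>m$.

For $|w|\le R$, the argument of the logarithm has positive real part and modulus in $[e^{-1-1/a},2]$. So $\operatorname{Re}\varphi\in[-a,1+a]$ and $|\operatorname{Im}\varphi|\le\pi a/2$. Thus $\varphi(w)$ is within $2a$ of $[0,1]$, and $|F(\varphi(w))|\le(1+4a)^n\le e^{4an}$. By Cauchy's estimate, the coefficient of $w^l$ in $F(\varphi(w))$ has modulus at most $e^{4an}R^{-l}$. These coefficients sum to $F(1)$, and those with $l\le m$ sum to $\sum_jq_jb_j$. Summing the bound over $l>m$ completes the proof.
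\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Fix integers $1\le k\le h$, and write $C_i=C_i(U)$ and $n_i=|C_i|$. Define
\begin{align*}
\tilde f_i(T)&=f_i(T\cap B_{h-1}(i)), & \delta_{i,S}&=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\tilde f_i(U\setminus T),\\
J_i&=\sum_{S\in\mathcal S_i(k)}q_{|S|}\delta_{i,S}, & J_i^*&=\sum_{S\subseteq C_i}q_{|S|}\delta_{i,S}.
\end{align*}
With $e_i=W_i\tilde f_i(U)-J_i$, we have
\begin{equation}\label{eq:decomp}
W_iY_i-\theta_i=e_i+W_i\bigl(Y_i-\tilde f_i(U)\bigr)+(J_i-J_i^*)+(J_i^*-\theta_i).
\end{equation}
We will show that the average of the $e_i$ concentrates for every $f$, and that the other three terms are bounded by functions of $n_i$ for every assignment.

\emph{Step 1: concentration.} A connected set that contains $i$ and has between $2$ and $k$ units is the range of a walk of $2k-2$ steps from $i$. So there are at most $\Delta^{2k}$ connected sets of at most $k$ units containing $i$, and $|\mathcal S_i(k)|\le(2\Delta^2)^k$. It follows that $|W_i|\le(2\Delta^2/\rho)^k$ and $|J_i|\le(4\Delta^2)^k$. With $\Gamma=6\Delta^2/\rho$, both $|W_i|$ and $|e_i|$ are at most $\Gamma^k$.

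Under the Bernoulli design, $\E[\tilde f_i(U)\prod_{j\in T}(X_j/\rho)]=\E\tilde f_i(U\setminus T)$. Expanding the products in \eqref{eq:est} therefore gives $\E e_i=0$. Each $e_i$ depends only on the treatments in $B_{h-1}(i)$, and $\beta_{h-1}\le\Delta^h$. By Lemma \ref{le:conc}, with probability at least $1-\alpha$,
\begin{equation}\label{eq:noise}
\Bigl|\frac1N\sum_ie_i\Bigr|\le\Gamma^k\Delta^{h/2}\sqrt{2\log(2/\alpha)/N}.
\end{equation}

\emph{Step 2: localization.} For $T\subseteq U$ we have $C_i(T)\subseteq C_i$, and so
\[
f_i(T)=f_i(T\cap C_i(T))\le f_i(T\cap C_i)\le f_i(T).
\]
Thus $f_i(T)=f_i(T\cap C_i)$ for all $T\subseteq U$, and the same holds for $\tilde f_i$. In particular $\delta_{i,S}=0$ unless $S\subseteq C_i$. This has three consequences.
\begin{enumerate}
\item[(a)] If $n_i\le h$, then $C_i\subseteq B_{h-1}(i)$, and so $\tilde f_i(U)=Y_i$.
\item[(b)] If $n_i\le k$, then every subset of $C_i$ is in $\mathcal S_i(k)$, and so $J_i=J_i^*$.
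\item[(c)] The polynomial
\[
F_i(z)=\sum_{S\subseteq C_i}z^{|S|}\delta_{i,S}=\sum_{T\subseteq C_i}z^{|T|}(1-z)^{n_i-|T|}\tilde f_i(U\setminus T)
\]
satisfies $F_i(1)=\tilde f_i(U\setminus C_i)=\theta_i$ and $|F_i(z)|\le(|z|+|1-z|)^{n_i}$.
\end{enumerate}

\emph{Step 3: proof of part 1.} Take $h=k$ and all $q_j=1$, so that $J_i^*=F_i(1)=\theta_i$. If every $n_i\le k$, then only $e_i$ remains in \eqref{eq:decomp}. So the reported interval covers $\bar\theta$ whenever \eqref{eq:noise} holds.

\emph{Step 4: proof of part 2.} Let $a=\min(\lambda/4,1)$, with $R$ as in Lemma \ref{le:extrap}. Choose integers $1\le k_0\le h_0$ such that
\[
(2/a)e^{-3ak_0}\le1/R\qquad\text{and}\qquad\Gamma^{k_0}e^{-4ah_0}\le1/R .
\]
Let $\Lambda=R\,\Gamma^{k_0}\Delta^{h_0/2}$, and let
\[
m=\Bigl\lfloor\frac{\log N}{2\log\Lambda}\Bigr\rfloor,\qquad\nu=\frac{\log R}{2\log\Lambda},\qquad c=R\Bigl(2+\frac1{R-1}\Bigr),
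\]
so that $R^{-m}\le RN^{-\nu}$. If $m=0$, then $cN^{-\nu}\ge1$ and we may take all $q_j=0$. Otherwise let $k=k_0m$ and $h=h_0m$, and take $(q_j)$ from Lemma \ref{le:extrap}. By (a), (b) and (c) respectively,
\begin{align*}
|W_i(Y_i-\tilde f_i(U))|&\le\Gamma^k1\{n_i>h\}\le\Gamma^ke^{-4ah}e^{4an_i}\le R^{-m}e^{\lambda n_i},\\
|J_i-J_i^*|&\le1\{n_i>k\}\sum_{j\le m}\binom{n_i}{j}2^j\le1\{n_i>k\}(2/a)^m(1+a)^{n_i}\\
&\le(2/a)^me^{-3ak}e^{4an_i}\le R^{-m}e^{\lambda n_i},\\
|J_i^*-\theta_i|&\le R^{-m}e^{\lambda n_i}/(R-1).
\end{align*}
Since $\Lambda^m\le\sqrt N$, the right side of \eqref{eq:noise} is at most $R^{-m}\sqrt{2\log(2/\alpha)}$. Averaging \eqref{eq:decomp} over $i$ proves the claim.
\end{proof}

\section{Proof of Theorem \ref{th:ring}}

\begin{proof}[Proof of parts 1 and 2]
Part 1 follows from Theorem \ref{th:valid} with $D=1$ and $p=1/(2\beta_r)$, because $\beta_r\le(3r)^d$ and $|\CI|\le1$.

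For part 2, let $J=1+\lceil\log_2n\rceil$. For each radius $r\in\{1,2,4,\ldots,2^{J-1}\}$, select each unit independently with probability $1/(2J\beta_r)$, and treat the balls of radius $r$ around the selected units. By a union bound, $\PP(X_i=1)\le1/2$. For each radius, form the interval \eqref{eq:ci} at level $\alpha/J$, using the selection indicators for that radius as the $Z_i$. Let $I$ be the intersection of these intervals. By Theorem \ref{th:valid}, $I$ is valid, and for each of the $J$ radii,
\[
\E|I|\le\pi_r+O\Bigl(\sqrt{r^dJ\log(2J/\alpha)/N}\Bigr).
\]
Any $r\le n$ can be rounded up to one of these radii. Doing so at most doubles $r$, and does not increase $\pi_r$.
\end{proof}

\begin{proof}[Proof of part 3]
Let $r_*$ be the least $r\ge1$ with $\phi(r)\le\sqrt{r^d/N}$, and let $\ell_*=\sqrt{r_*^d/N}$. Then $r_*\le n$ and $\ell_N(\phi)\le2\ell_*$, so it suffices to prove a lower bound of order $\ell_*$. Let $\kappa\le1/(8d)$ be a small constant depending only on $d$.

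We will use the following consequence of Markov's inequality and the constraint $\PP(X_i=1)\le1/2$. Among any $M$ fixed units, at least $M/4$ are untreated with probability at least $1/3$.

\emph{Case 1: $\kappa r_*<2$.} Here $\ell_*=O(N^{-1/2})$. Consider the $M\ge N/3^d$ units whose coordinates are all even. Give each an independent fair label in $\{0,1\}$, and let it be infected if it is untreated or has label one. Let all other units be never infected. Outbreaks are single units, so each such model is in $\mathcal C(\phi)$.

Given the data, $N\bar\theta$ is a known number plus a $\operatorname{Binomial}(n_0,1/2)$ variable, where $n_0$ counts the untreated labeled units. This variable has no atom larger than $n_0^{-1/2}$. On the event that $n_0\ge M/4$ and $N|I|+1\le\sqrt M/4$, the conditional coverage is therefore at most $1/2$. So this event has probability at most $2\alpha$. It follows that $|I|\ge(\sqrt M/4-1)/N$ with probability at least $1/3-2\alpha\ge2/15$, which suffices for large $N$.

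\emph{Case 2: $\kappa r_*\ge2$.} Let $L=\lfloor\kappa r_*\rfloor$. Place $M=\lfloor n/(L+1)\rfloor^d$ disjoint, nonadjacent cubes of side $L$ in the grid, and let units outside them be never infected. Since $(n/4L)^d\le M\le(n/L)^d$,
\begin{equation}\label{eq:M}
(4\kappa)^{-d}\ell_*^{-2}\le M\le(2/\kappa)^d\ell_*^{-2}.
\end{equation}
As $\ell_*\le1$, a small $\kappa$ makes $M$ as large as we wish.

Give each cube local coordinates in $\{1,\ldots,L\}^d$, and \emph{mark} the units whose local coordinates are all even. There are at least $(L/3)^d$ marked units, and no two are adjacent. The unmarked units of a cube are connected. Indeed, each lies in a hyperplane on which one coordinate is odd, and since $d\ge2$ this hyperplane meets an unmarked face containing the corner $(1,\ldots,1)$.

Each cube receives a label in $\{0,1\}$ and one of two types.
\begin{itemize}
\item In a \emph{plain} cube, unmarked units are never infected, and marked units are infected if the label is one.
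\item In a \emph{masked} cube, an unmarked unit is infected if it is untreated or has an infected unmarked neighbor. A marked unit is infected if the label is one or if it has an infected neighbor.
\end{itemize}
Call a cube \emph{breached} if it has an untreated unmarked unit. A breached masked cube is entirely infected. In every other cube, the infected set consists of the marked units if the label is one, and is empty otherwise. The estimand equals $w$ times the sum of the labels, where $w=\lfloor L/2\rfloor^d/N\ge12^{-d}/M$.

Let $\varepsilon=0.01/\sqrt M$. For $s\in\{0,1\}$, define a prior $\PP_s$ under which the cubes are independent. Each is masked with probability $\varepsilon$, masked cubes have label $s$, and plain cubes have fair labels. For small enough $\kappa$, the following hold.
\begin{enumerate}
\item[(a)] \emph{Under either prior, the model is in $\mathcal C(\phi)$ with probability at least $0.99$.} Since $\varepsilon M$ is large, with this probability at most $2\varepsilon M$ cubes are masked. For $r<r_*$, \eqref{eq:M} and the definition of $r_*$ then give
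\[
\pi_r\le2\varepsilon\le2^{-d/2}\ell_*\le\sqrt{(r_*-1)^d/N}<\phi(r_*-1)\le\phi(r).
\]
For $r\ge r_*$ we have $\pi_r=0$, since cubes have diameter less than $dL\le r_*$.

\item[(b)] \emph{The laws of the data under $\PP_0$ and $\PP_1$ are within $0.02$ in total variation.} Condition on all of the randomization. A breached cube has the same outcome law under both priors. Any other cube reveals only its label, which equals one with probability $(1-\varepsilon)/2$ under $\PP_0$ and $(1+\varepsilon)/2$ under $\PP_1$. The total Kullback--Leibler divergence is at most $M\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3M\varepsilon^2$, and Pinsker's inequality gives the claim.

\item[(c)] \emph{The number $N_{\rm all}$ of entirely infected cubes is at least $\varepsilon M/8$ with probability at least $0.33$.} With probability at least $1/3$, at least $M/4$ cubes have the corner $(1,\ldots,1)$ untreated, and so are breached. Given such an assignment, $N_{\rm all}$ is binomial with mean at least $\varepsilon M/4$, which is large.
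\end{enumerate}

Let $N_{\rm mark}$ count the cubes in which exactly the marked units are infected. Both counts are observed, and under $\PP_s$ we have $\bar\theta=w(N_{\rm mark}+sN_{\rm all})$. By (a), $I$ covers this value with $\PP_s$-probability at least $0.99-\alpha$. By (b), under $\PP_0$ the interval contains both $wN_{\rm mark}$ and $w(N_{\rm mark}+N_{\rm all})$ with probability at least $0.96-2\alpha\ge0.76$.

Combining this with (a) and (c), with $\PP_0$-probability at least $0.08$ the model is in $\mathcal C(\phi)$ and
\[
|I|\ge w\varepsilon M/8\ge12^{-d}\varepsilon/8 .
\]
By \eqref{eq:M}, $\varepsilon\ge0.01(\kappa/2)^{d/2}\ell_*$. So some model in $\mathcal C(\phi)$ has $\E|I|$ at least a constant multiple of $\ell_*$, as required.
\end{proof}

\end{document}
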